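# Capped Participation Beyond Zero-Respecting Algorithms: A Round Law for Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many rounds are needed to minimize an average of $m$ similar, strongly convex quadratics on $\mathbb R^d$ if only $s$ clients can answer in each round? Wang (2026) proved lower bounds for zero-respecting algorithms, and upper bounds that exceed them by up to $m^{1/8}$. We determine the round complexity up to logarithmic factors over all randomized algorithms that use the same local operations. The result holds for every cap, every dimension, and all values of the anchor and average similarities $\delta_a$ and $\bar\delta$. In high dimension, the zero-respecting lower bounds hold without the restriction and are attained. In lower dimension, dense probes beat them by polynomial factors, and a new rate appears. For example, with full participation and strong convexity $\mu$, the complexity is
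$$\tilde\Theta\Big(1+\min\Big\{d,\ \Big(\frac{d\,\bar\delta^2}{m\mu^2}\Big)^{1/5},\ \sqrt{\frac{\min\{\delta_a,\bar\delta\}}{\mu}}\Big\}\Big).$$
The lower bounds allow arbitrary queries and outputs, but not replies that encode a local objective.

## 1 Introduction

A participation cap makes full gradients expensive, while Hessian similarity reduces how many are needed. Wang (2026) studies this trade-off with every contact charged. The main result of that paper is the lower bound
$$\Omega\Big(\frac ms\sqrt{\frac{\min\{\delta_a,\bar\delta/\sqrt m\}}{\mu}}\,\log\frac1\epsilon\Big)$$
for $s\le(m-2)/2$, at high accuracy and high dissimilarity. It applies to *zero-respecting* (ZR) algorithms, whose queries and output lie in the span of earlier replies.

A ZR algorithm cannot send a random probe, so it cannot sketch a Hessian. We ask what the complexity becomes once it can. The answer depends on the dimension, because the server can learn part of the curvature and iterate on the rest.

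**Results.**

- *A round law (main result).* Theorem 1 gives upper and lower bounds that agree up to logarithms for all $m,s,d,\mu,\delta_a,\bar\delta$.
- *Lower bounds without the span restriction.* Theorem 2 extends the bound above to all randomized algorithms, every $s\le m$, and every $\epsilon\le1/e$. The dimension need only be proportional to the number of contacts. This requirement is necessary up to logarithms, already at $s=1$.
- *Partial sketching.* Theorem 4 sketches all but $r$ clients and keeps querying the others. Optimizing $r$ gives the fifth-root rate.
- *No polynomial gap in high dimension.* Theorem 3 gives a ZR method that removes the factor $m^{1/8}$.

## 2 Related work and scope

**Similarity-based methods.** Khaled and Jin (2023) and Lin et al. (2023) combine average similarity with client sampling. Jiang et al. (2024) accelerate local proximal steps. Wang (2026) is the closest work. From it we take the model, the anchor preconditioner, the hidden-client argument for the term $m/s$, and a resolvent expansion (its Lemma C.8). Our Theorem 3 combines standard tools: accelerated proximal points (Frostig et al., 2015; Lin et al., 2018), second-order Richardson iteration (Golub and Varga, 1961), and minibatching.

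**Lower bounds and oracles.** Splitting alternate links of a chain between clients is due to Arjevani and Shamir (2015). Giving separate blocks to separate components follows Agarwal and Bottou (2015). Woodworth and Srebro (2016) handle randomized proximal algorithms using nonquadratic functions in high dimension.

For a single quadratic, Braverman et al. (2020) and Dereziński et al. (2026) prove randomized matrix–vector lower bounds; see also Shamir (2026) and Chen et al. (2026). The two-sided bound of Dereziński et al. uses the block Krylov reduction of Chewi et al. (2024), in a dimension that is a high power of the query count. Their one-sided bound uses Haar conditioning, as we do. Novoselov et al. (2026) treat batched matrix queries for variational inequalities. Our law requires a bound on parallel rounds in dimension *linear* in the total number of queries, and we prove it by a potential argument.

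**Sketching.** Ghadiri et al. (2024) use block leverage scores to solve distributed least squares with $\tilde O(md+d^2)$ transmitted numbers. Our sketch builds on that idea, on the regularization chain of Kapralov et al. (2014), and on the leverage-reducing reweighting of Cohen et al. (2015). The added difficulty is that a client returns one vector per round, so one client of high leverage can take $d$ rounds to sketch.

## 3 Participation model and the round law

Let $m\ge2$ and $1\le s\le m$. Client $i$ holds $f_i(x)=\frac12x^\top A_ix-b_i^\top x$ on $\mathbb R^d$. Write $f$ and $A$ for the averages, and $D_i=A_i-A$. For a known anchor $a$, assume
$$A_i\succeq\mu I,\qquad \|D_a\|\le\delta_a,\qquad \frac1m\sum_iD_i^2\preceq\bar\delta^2I. \tag{1}$$
The last condition gives $\|D_a\|\le\sqrt m\,\bar\delta$, so we take $0<\delta_a\le\sqrt m\,\bar\delta$. All parameters are public.

In a round, the server picks at most $s$ distinct clients and sends each its own vector $v$. As requested, client $i$ returns one of
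$$A_iv-b_i,\qquad A_iv,\qquad (A_i+\gamma I)^{-1}v,\qquad (A_i+\gamma I)^{-1}(b_i+\gamma v),\qquad\gamma>0 .$$
These are the replies of Wang's ZR oracle. Here the queries, cohorts, stopping time and output are arbitrary measurable functions of the transcript and random coins. A *pass* contacts every client once and takes $\lceil m/s\rceil$ rounds.

Let $\Delta_0=f(0)-f^\star$. Consider the algorithms that achieve $\mathbb E[f(\hat x)-f^\star]\le\epsilon\Delta_0$ on every instance satisfying (1), and let $R^\star$ be the infimum of their worst-case expected round counts. Throughout, $0<\epsilon\le1/e$, the constants $c,C>0$ are universal, and
$$L=\log\frac1\epsilon,\qquad \ell=\log\big(2mL(1+\bar\delta/\mu)\big),\qquad K_r=\sqrt{\frac{\min\{\delta_a,\bar\delta\sqrt{r/m}\}}{\mu}} .$$
For $t\ge1$ define
$$Y(t)=\min\Big\{d,\ K_mt,\ \Big(\frac{d\,\bar\delta^2t^4}{m\mu^2}\Big)^{1/5}\Big\},\qquad
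\mathcal T(t)=\min\Big\{\Big(\frac msK_1+K_m\Big)t,\ \ \frac ds+Y(t)\Big\}.$$

**Theorem 1 (round law).** For all parameters,
$$c\Big(\frac ms+\mathcal T(1)\Big)\ \le\ R^\star\ \le\ C\ell^4\Big(\frac msL+\mathcal T(L)\Big). \tag{2}$$
If $K_1\ge1$, the lower bound holds with $\mathcal T(L)$ in place of $\mathcal T(1)$.

Since $\mathcal T(L)\le L\,\mathcal T(1)$, the two sides always agree up to logarithms. No bound on $\|A_i\|$ is needed, even inside a logarithm.

## 4 A lower bound for dense probes

**Theorem 2 (randomized lower bound).** We always have $R^\star\ge m/(2s)$. If $k,r\ge1$ are integers with $kr\le m/2$ and $K_r\ge1$, then
$$R^\star\ge c\,\min\Big\{\max\Big\{1,\frac ks\Big\}K_rL,\ \frac d{\min\{s,kr\}}\Big\}. \tag{3}$$

Taking $(k,r)=(\lfloor m/2\rfloor,1)$ gives the rate of Wang's Corollary 11 for all algorithms once $d\ge mK_1L$. Taking $(k,r)=(1,\lfloor m/2\rfloor)$ does the same for Wang's Corollary 12 once $d\ge sK_mL$.

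**Proof idea.** The instance has $k$ blocks. Each hides a Haar unitary $U$ that is held by $r$ clients, and its solution involves the series $\sum_jq^jU^jg$. A round lets the server follow the series one step further. Other probes could build shortcuts for later use, and we measure these shortcuts by a log-determinant. Jensen's formula shows that, on average, they at most double the progress until half of $U$ is known. Appendix A gives the proof.

## 5 Two matching methods

**Theorem 3 (nested shifts).** A ZR algorithm returns $\hat x$ with $f(\hat x)-f^\star\le\epsilon\Delta_0$ in an expected number of rounds of order
$$\ell^2(\ell+L)\Big(\frac ms+\frac msK_1+K_m\Big).$$

The method uses momentum at two levels. The inner level uses sampled cohorts to solve systems with $A+\mu K_1^2I$. The outer level removes the shift.

**Theorem 4 (partial sketching).** For every integer $1\le r\le s$, an algorithm returns $\hat x$ with $f(\hat x)-f^\star\le\epsilon\Delta_0$ in an expected number of rounds of order
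$$\ell^3(\ell+\log d)\Big(\frac ms+\frac dr\Big)+\ell(\ell+L)\Big(\frac ms+K_r\Big).$$
For $r=1$ the term $K_r$ can be dropped.

Leverage scores sum to at most $d$, so all but $r$ clients can be sketched with $\tilde O(1+d/r)$ vectors each. The remaining clients fit in one cohort. By similarity, iterating on them has condition number $O(1+K_r^2)$. Appendices B and C prove the two theorems.

**Proof of Theorem 1.** For a given $t$, write $Y=Y(t)$ and $Z=(d\bar\delta^2t^4/(m\mu^2))^{1/5}$. Then
$$(K_rt)^4=\min\{\delta_a^2t^4/\mu^2,\ rZ^5/d\}. \tag{4}$$

*Lower bound.* Put $t=L$ if $K_1\ge1$, and $t=1$ otherwise. Then (3) holds with $t$ in place of $L$ whenever $kr\le m/2$. Indeed, if $K_r<1$, then $t=1$ and the minimum in (3) is at most $m/s$.

Let $m'=\lfloor m/2\rfloor\ge m/3$, so that $K_{m'}\ge K_m/2$. The pairs $(m',1)$ and $(1,m')$ give, up to constants, the bounds $\min\{\frac msK_1t,\frac ds\}$ and $\min\{K_mt,\frac ds\}$.

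Next take $k=1$ and $r=\min\{\lfloor d/Y\rfloor,m'\}$, so that $d/r\ge Y$. If $r=m'$, then $K_rt\ge Y/2$. Otherwise $r\ge d/(2Y)$, and (4) gives $(K_rt)^4\ge Y^4/2$. Hence $R^\star\ge cY$. The three quantities obtained sum to at least $\mathcal T(t)$.

*Upper bound.* Put $t=L$. If the first branch of $\mathcal T$ is the smaller one, use Theorem 3. Otherwise $d\le2mL\sqrt{\bar\delta/\mu}$, so $\log d=O(\ell)$, and we use Theorem 4.

- If $Y=d$, take $r=1$.
- If $Y=K_mL$, take $r=s$.
- If $Y=Z$, take $r=\min\{s,\lceil d/Z\rceil\}\le2d/Z$. Then $d/r\le d/s+Z$, and (4) gives $K_rL\le2Z$. ∎

**Complexity map.** With a poor anchor and high dissimilarity, $\delta_a\ge\bar\delta\ge\sqrt m\,\mu$, the law has four regimes. Here $K_1=m^{-1/4}\sqrt{\bar\delta/\mu}$. The table omits logarithms and the additive term $m/s$.

| Dimension | Rounds | Method |
|---|---|---|
| $d\le K_1$ | $d$ | Theorem 4, $r=1$ |
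| $K_1\le d\le s^{5/4}K_1$ | $d^{1/5}K_1^{4/5}$ | Theorem 4, $r\approx(d/K_1)^{4/5}$ |
| $s^{5/4}K_1\le d\le(m+sm^{1/4})K_1$ | $d/s$ | Theorem 4, $r=s$ |
| $d\ge(m+sm^{1/4})K_1$ | $(1+m^{3/4}/s)\sqrt{\bar\delta/\mu}$ | Theorem 3 |

The span restriction can therefore cost a polynomial factor. Take $s=1$, $\delta_a=\bar\delta/\sqrt m=m^2\mu$, $\epsilon=m^{-5}$, and the smallest dimension allowed by Wang's Corollary 11, which is $d=\Theta(m\log m)$. ZR algorithms need $\Omega(m^2\log m)$ rounds. Theorem 4 solves every instance of the class in $\tilde O(m)$ rounds.

## 6 Conclusion

Two strategies determine the cost of capped participation on similar quadratics: iterating with sampled cohorts, and sketching all but a few clients. The better of the two is optimal up to logarithms among all randomized algorithms in the local oracle.

The factor $\ell^4$ in (2) remains, as does the factor $L$ on the term $m/s$ in low dimension or at low dissimilarity. The upper bounds assume strongly convex quadratic clients and exact arithmetic. We do not prove the law for arbitrary replies of $\tilde O(d)$ bits.

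## Guide to the appendix

Appendix A proves Theorem 2, Appendix B proves Theorem 3, and Appendix C proves Theorem 4. Auxiliary symbols are local to each appendix.

## A The randomized lower bound

### A.1 Revealing a Haar unitary

Let $U$ be a Haar unitary on $\mathbb C^n$. Fix a unit vector $g$ and $q=e^{-\vartheta}\in(0,1)$.

Suppose that $U$ is known on a subspace $\mathcal D$. Put $\mathcal E=U\mathcal D$, $V=U\Pi_{\mathcal D}$, and $N=n-\dim\mathcal D$, where $\Pi$ denotes orthogonal projection. A *reveal* exposes unit vectors $v\in\mathcal D^\perp$ and $w=Uv\in\mathcal E^\perp$, and replaces $V$ by $V+wv^*$. In a *forward* reveal, $v$ is chosen from the history. In a *backward* reveal, $w$ is.

Given one column or row of a Haar unitary, the complementary map is again Haar. By induction, given the history, $U$ restricts to a Haar isometry $\mathcal D^\perp\to\mathcal E^\perp$. In particular, the vector that was not chosen is uniform on its unit sphere.

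Define
$$y=(I-qV)^{-1}g,\qquad \rho=\Pi_{\mathcal D^\perp}y,\qquad \Theta=\Pi_{\mathcal D^\perp}(I-qV)^{-1}\big|_{\mathcal E^\perp},\qquad h=-\log|\det\Theta| .$$
The determinant is taken in orthonormal bases. The map $\Theta$ is a version of the classical characteristic function of a partial isometry. Initially $\rho=g$ and $h=0$.

The map $\Theta$ is a contraction, so $h\ge0$. To see this, let $w\in\mathcal E^\perp$ and $z=(I-qV)^{-1}w$. The sum $z=w+qVz$ is orthogonal, so
$$\|\Theta w\|^2=\|z\|^2-\|\Pi_{\mathcal D}z\|^2=\|w\|^2-(1-q^2)\|\Pi_{\mathcal D}z\|^2 .$$

**Lemma A.1 (one reveal).** Suppose $N\ge2$, $h<\infty$ and $\rho\ne0$. Primes denote values after the reveal, and expectations are conditional on the history.

1. Every reveal has $\mathbb Eh'\le h+\vartheta$.
2. A forward reveal with $v\perp\rho$ has $\rho'=\rho$.
3. A backward reveal has $\mathbb E\log\|\rho'\|^2\ge\log\|\rho\|^2-\frac1{N-1}$.
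4. The forward reveal with $v=\rho/\|\rho\|$ has $\mathbb E\log\|\rho'\|^2\ge\log\|\rho\|^2-2\vartheta-\frac{1+2h}{N-1}$.

*Proof.* The law of the update is unchanged if $wv^*$ is multiplied by an independent uniform phase $\zeta$. Let $\Pi'=\Pi_{\mathcal D^\perp}-vv^*$ and $\Theta_{11}=v^*\Theta w$. The Sherman–Morrison formula gives
$$\rho'=\Pi'\Big(\rho+\frac{q\zeta\,v^*\rho}{1-q\zeta\Theta_{11}}\,\Theta w\Big),\qquad
\Theta'=\Theta_{22}+\frac{q\zeta\,\Theta_{21}\Theta_{12}}{1-q\zeta\Theta_{11}}. \tag{A.1}$$
The blocks refer to bases of $\mathcal E^\perp$ and $\mathcal D^\perp$ that begin with $w$ and $v$. Since $|q\Theta_{11}|<1$, the mean of $\log|1-q\zeta\Theta_{11}|$ over $\zeta$ is zero.

(1) The Schur determinant formula gives
$$\det\Theta'=\frac{\det\Theta_{22}-q\zeta\det\Theta}{1-q\zeta\Theta_{11}} .$$
By Jensen's formula, the mean of $\log|\det\Theta'|$ over $\zeta$ is $\log\max\{|\det\Theta_{22}|,\,q|\det\Theta|\}$. This is at least $-h-\vartheta$.

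(2) This is immediate from (A.1).

(3) The vector $\rho'$ is holomorphic in $\zeta$ on the closed unit disc, so $\log\|\rho'\|$ is subharmonic. Its mean on the circle is at least its value at zero, which is $\log\|\Pi'\rho\|$. Since $v$ is uniform, $\|\Pi'\rho\|^2=(1-\beta)\|\rho\|^2$ with $\beta\sim\mathrm{Beta}(1,N-1)$. Finally, $\mathbb E\log(1-\beta)=-1/(N-1)$.

(4) Here $\Pi'\rho=0$, so (A.1) gives
$$\mathbb E\log\|\rho'\|^2=\log\|\rho\|^2-2\vartheta+\mathbb E\log\|\Pi'\Theta w\|^2 .$$
The matrix $\Theta^*\Pi'\Theta$ is singular and equals $\Theta^*\Theta$ minus a positive semidefinite matrix of rank one. By interlacing and $\|\Theta\|\le1$, its top eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ have product at least $e^{-2h}$. In its eigenbasis,
$$\|\Pi'\Theta w\|^2=(1-|w_N|^2)\sum_{j<N}\lambda_j\pi_j,$$
where the weights $\pi_j=|w_j|^2/(1-|w_N|^2)$ are exchangeable and sum to one. Concavity of the logarithm gives $\mathbb E\log\|\Pi'\Theta w\|^2\ge-(1+2h)/(N-1)$. ∎

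A *batch of width* $p\ge1$ requests $p$ products with $U$ and $p$ products with $U^*$, all chosen before any is answered. We serve it in three steps.

1. Project the inputs for $U$ onto $(\mathcal D\oplus\mathbb C\rho)^\perp$, and reveal forward an orthonormal basis of their span. This leaves $\rho$ unchanged.
2. Reveal $\rho/\|\rho\|$ forward. All requested products with $U$ are now known.
3. For each input for $U^*$, reveal backward its normalized component in the current $\mathcal E^\perp$, if that component is nonzero.

This uses at most $2p+1\le3p$ reveals.

**Lemma A.2 (many batches).** Suppose that an adaptive procedure always makes at most $T$ batches, of total width at most $n/6$. Then its final state satisfies $\mathbb E\log\|\rho\|^2\ge-1-4T\vartheta$.

*Proof.* There are at most $n/2$ reveals, so $N-1\ge n/2$ before each one. By Lemma A.1 and induction, $h<\infty$ and $\rho\ne0$ almost surely.

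By part 1, $h$ minus $\vartheta$ times the number of reveals is a supermartingale. Hence $\mathbb Eh\le\vartheta n/2$ at every stopping time. We apply this at the start of step 2 of a given batch, or at the final time if that batch never occurs.

Now sum parts 2–4 over all reveals. The terms $1/(N-1)$ total at most $1$. Since $h\ge0$, each batch has a further expected loss of at most $2\vartheta+\frac4n\cdot\frac{\vartheta n}2=4\vartheta$. ∎

**Lemma A.3 (remaining error).** We have $\mathbb E\|(I-qU)^{-1}g\|^2=1/(1-q^2)$, and the final state has $\mathbb E\|\rho\|^2\le1$. If $u$ is determined by the history, then
$$\mathbb E\Big[\big\|(I-qU^*)u-(I-qU)^{-1}g\big\|^2\ \Big|\ \text{history}\Big]\ge\frac{q^2\|\rho\|^2}{1-q^2}.$$

*Proof.* Squaring $y-g=qVy$ and using $\|Vy\|^2=\|y\|^2-\|\rho\|^2$ gives
$$(1-q^2)\|y\|^2+q^2\|\rho\|^2=2\operatorname{Re}g^*y-1. \tag{A.2}$$
For $|\zeta|=1$, the unitary $U_\zeta=V+\zeta(U-V)$ has the same conditional law as $U$. The vector $y_\zeta=(I-qU_\zeta)^{-1}g$ is a power series in $\zeta$ with constant term $y$. So $y$ is the conditional mean of $(I-qU)^{-1}g$, and the empty history shows that the unconditional mean is $g$.

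The right side of (A.2) therefore has mean one. Since $\|\rho\|\le\|y\|$, we get $\mathbb E\|\rho\|^2\le1$. Applying (A.2) with $V=U$ and $\rho=0$ gives the first claim.

The function $\zeta\mapsto(I-qU_\zeta^*)u$ has only the Fourier modes $0$ and $-1$. By Parseval's identity, its mean squared distance from $y_\zeta$ is at least $\mathbb E_\zeta\|y_\zeta\|^2-\|y\|^2$. Identity (A.2) for $U_\zeta$ gives $(1-q^2)\mathbb E_\zeta\|y_\zeta\|^2=2\operatorname{Re}g^*y-1$. Subtracting (A.2) for $V$ completes the proof. ∎

### A.2 The hard family

Assume $d\ge4k$. Set $n=\lfloor d/(4k)\rfloor\ge d/(8k)$ and $\alpha=\mu K_r^2/3$. Define $\vartheta>0$ by $2\cosh(\vartheta/2)=2+\mu/\alpha$. Then
$$\vartheta\le2\sqrt{\mu/\alpha}\le4/K_r .$$
Put $q=e^{-\vartheta}$ and $\nu=\alpha^2/(q(\mu+2\alpha))$.

Identify the first $4kn$ real coordinates with $k$ pairs $(u_j,u_j')\in\mathbb C^n\times\mathbb C^n$. Choose disjoint groups $I_1,\dots,I_k$ of $r$ non-anchor clients each. The other $m_0\ge m/2$ clients, including the anchor, form $I_0$. With independent Haar unitaries $U_j$, let
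$$f_i(x)=\frac\mu2\|x\|^2-\nu\sum_{l=1}^k\operatorname{Re}g^*u_l+
\begin{cases}\dfrac{m\alpha}{2r}\|u_j'-U_ju_j\|^2,&i\in I_j,\ j\ge1,\\[2mm]
\dfrac{m\alpha}{2m_0}\sum_{l}\|u_l'-u_l\|^2,&i\in I_0.\end{cases}$$

*Similarity.* The two kinds of Hessian are $\mu I+\frac{2m\alpha}rP_j$ and $\mu I+\frac{2m\alpha}{m_0}P_0$. Here
$$P_j=\frac12\begin{pmatrix}I&-U_j^*\\-U_j&I\end{pmatrix}$$
acts on block $j$, and $P_0$ acts on every block by the same formula with $I$ in place of $U_j$. These matrices and $P=\sum_{j\ge1}P_j$ are orthogonal projections. Since $1\le m/m_0\le2\le m/r$,
$$\|D_a\|=2\alpha\Big\|\Big(\frac m{m_0}-1\Big)P_0-P\Big\|\le2\alpha\le\delta_a,$$
$$\frac1m\sum_iD_i^2\preceq\frac1m\sum_i(A_i-\mu I)^2=4\alpha^2\Big(\frac mrP+\frac m{m_0}P_0\Big)\preceq\frac{8\alpha^2m}rI\preceq\bar\delta^2I .$$
So every realization satisfies (1).

*Replies.* The linear terms are public. For $i\in I_j$ with $j\ge1$, every function of $A_i$ is a known combination of $I$ and $P_j$. A round with $p$ contacts in $I_j$ is thus answered by one batch of width $p$ for $U_j$. No other client's data involve $U_j$.

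*Gap.* The objective separates over blocks. We have $q+1/q=(2+\mu/\alpha)^2-2$. Minimizing block $j$ over $u_j'$ therefore leaves
$$\frac{\mu+2\alpha}2\|u_j\|^2-\frac{\alpha^2\|(I+U_j)u_j\|^2}{2(\mu+2\alpha)}-\nu\operatorname{Re}g^*u_j
=\frac\nu2\|(I-qU_j^*)u_j\|^2-\nu\operatorname{Re}g^*u_j .$$
Completing the square shows that the gap in block $j$ satisfies
$$\mathrm{gap}_j\ge\frac\nu2\big\|(I-qU_j^*)u_j-(I-qU_j)^{-1}g\big\|^2, \tag{A.3}$$
with equality at $x=0$. By Lemma A.3, $\mathbb E\Delta_0=k\bar\Delta$, where $\bar\Delta=\nu/(2(1-q^2))$.

### A.3 Proof of Theorem 2

Fix a valid algorithm whose expected number of rounds is at most $\bar R$ on every instance.

*The participation term.* Run it on the instance $f_i=\frac\mu2\|x\|^2$ for all $i$. Some client is contacted with probability at most $\bar Rs/m$. Add $\pm x_1$ to that client's objective, with a random sign. Unless this client is contacted, the output is independent of the sign, and its average gap is at least $\Delta_0$. Hence $\epsilon\ge1-\bar Rs/m$, and $\bar R\ge m/(2s)$.

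This also proves (3) when $d<4k$, because then $d/\min\{s,kr\}\le4m/s$.

*Reductions.* Restarting the algorithm at its own output 28 times gives accuracy $\epsilon^{28}$ in $28\bar R$ expected rounds. So we may assume $L\ge28$. We may also assume $\min\{s,kr\}\bar R\le kn/96$, since otherwise (3) follows from $kn\ge d/8$.

*Most blocks receive few queries.* Run the algorithm on the hard family. Let $T_j$ count the rounds that touch $I_j$, and let $C_j$ count the contacts with $I_j$. Put $T=16\bar R\min\{1,s/k\}$. Then
$$\sum_{j\ge1}\mathbb ET_j\le kT/16,\qquad\sum_{j\ge1}\mathbb EC_j\le kn/96 .$$
At least $k/2$ blocks thus have both $\mathbb ET_j\le T/4$ and $\mathbb EC_j\le n/24$. For such a block, the event $\mathcal G=\{T_j\le T,\ C_j\le n/6\}$ has probability at least $1/2$.

*Each such block retains error.* Include the coins and the other unitaries in the initial history. Serve the queries to $U_j$ as in Section A.1, stopping before any round that would violate $\mathcal G$. The final history determines whether $\mathcal G$ occurs, and on $\mathcal G$ it determines the output.

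Lemma A.2, the inequality $\log t\le t$, and $\mathbb E\|\rho\|^2\le1$ give
$$\mathbb E[\mathbf 1_{\mathcal G}\log\|\rho\|^2]\ge-2-4T\vartheta .$$
Jensen's inequality conditional on $\mathcal G$ then gives $\mathbb E[\mathbf 1_{\mathcal G}\|\rho\|^2]\ge\frac12e^{-4-8T\vartheta}$. By (A.3) and Lemma A.3,
$$\mathbb E\,\mathrm{gap}_j\ge\tfrac12e^{-4-(8T+2)\vartheta}\,\bar\Delta .$$

*Conclusion.* Sum over these blocks and compare with the guarantee $\epsilon k\bar\Delta$. This gives $(8T+2)\vartheta\ge L-6$. Using $\vartheta\le4/K_r$, $K_r\ge1$ and $L\ge28$, we get
$$8T\ge K_r(L-14)/4\ge K_rL/8 .$$
Hence $\bar R\ge\max\{1,k/s\}K_rL/1024$. ∎

## B Nested shifts

A *$(\beta,\sigma)$-solver at shift* $\gamma\ge0$ takes any vector $v$ and returns a random $u$ with
$$\|\mathbb Eu-u^\star\|\le\beta\|u^\star\|,\qquad\|u-u^\star\|_{L^2}\le\sigma\|u^\star\|,\qquad u^\star=(A+\gamma I)^{-1}v .$$
Here $\|\cdot\|_{L^2}$ is the root mean square norm. A *half-solver* has $\beta=\sigma=\frac12$. Every call uses fresh randomness.

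Applying a half-solver to the residual $v-(A+\gamma I)u$ and adding the result to $u$ at least halves the $L^2$ error. So $t$ calls and $t$ passes give a $(2^{-t},2^{-t})$-solver. We call this *refinement*.

**Lemma B.1 (certified output).** Suppose that an $R_0$-round set-up yields an $R_1$-round procedure which, with probability at least $\frac12$, is a half-solver at shift zero. Then a point with gap at most $\epsilon\Delta_0$ can be found in $O(R_0+(\ell+L)(R_1+m/s))$ expected rounds.

*Proof.* Let $P=A_a+\delta_aI$ and $\chi=1+2\delta_a/\mu$. Then $0\preceq P-A\preceq2\delta_aI$ and $P\preceq\chi A$. The quantity $\Gamma(x)=\nabla f(x)^\top P^{-1}\nabla f(x)$ costs one pass and one anchor contact, and it satisfies
$$\Gamma(x)\le2(f(x)-f^\star)\le\chi\Gamma(x).$$

Put $\eta^2=\epsilon/(2\chi^3)$. Run the set-up, followed by $O(\ell+L)$ refinement steps on $v=-\nabla f(0)$. By Markov's inequality, the result obeys $\|u-x^\star\|\le\eta\|x^\star\|$ with probability at least $3/8$.

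Set $\hat x=u-P^{-1}\nabla f(u)$. Accept it if $\chi\Gamma(\hat x)\le\epsilon\Gamma(0)$, and otherwise start again. An accepted point has gap at most $\epsilon\Delta_0$.

We have $\hat x-x^\star=P^{-1}(P-A)(u-x^\star)$, $A\preceq P$ and $P\succeq\delta_aI$. On the good event, therefore,
$$f(\hat x)-f^\star\le2\delta_a\|u-x^\star\|^2\le2\chi\eta^2\Delta_0 .$$
Then $\chi\Gamma(\hat x)\le2\chi^3\eta^2\Gamma(0)=\epsilon\Gamma(0)$, so the test passes. ∎

**Lemma B.2 (lowering the shift).** Let $0\le\lambda<\gamma$ and $\kappa=(\gamma+\mu)/(\lambda+\mu)$. Suppose that $\beta\le1/(48\kappa)$ and $\sigma\le1/(48\kappa^{3/4})$. Then $\lceil3\sqrt\kappa\rceil$ calls to a $(\beta,\sigma)$-solver at shift $\gamma$ give a half-solver at shift $\lambda$.

*Proof.* Let $u^\star=(A+\lambda I)^{-1}v$ and $M=(\gamma-\lambda)(A+\gamma I)^{-1}$, so that $0\preceq M\preceq(1-1/\kappa)I$. One call evaluates
$$\Psi(x)=(A+\gamma I)^{-1}\big(v+(\gamma-\lambda)x\big)=u^\star+M(x-u^\star)$$
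with some error. With $p=1-\kappa^{-1/2}$ and $x_0=x_{-1}=0$, iterate
$$x_{t+1}=(1+p^2)\big(\Psi(x_t)+\eta_t\big)-p^2x_{t-1},$$
where $\eta_t$ is the error of call $t$.

The matrix $\tilde M=\frac{1+p^2}{2p}M$ has spectrum in $[0,1]$, because $\frac{2p}{1+p^2}\ge1-(1-p)^2$. Let $\mathsf U_t$ be the Chebyshev polynomials of the second kind, and put $G_t=p^t\mathsf U_t(\tilde M)$ and $G_{-1}=0$. The errors $e_t=x_t-u^\star$ satisfy
$$e_t=(G_t-p^2G_{t-1})e_0+(1+p^2)\sum_{j<t}G_{t-1-j}\,\eta_j. \tag{B.1}$$

At $\cos\phi$ with $0\le\phi\le\pi/2$, we have $|\mathsf U_t|\le t+1$ and
$$|\mathsf U_t-\mathsf U_{t-1}|=\frac{|\cos((t+\frac12)\phi)|}{\cos(\phi/2)}\le\sqrt2 .$$
With $z=t/\sqrt\kappa$, the first term of (B.1) thus has norm at most $(\sqrt2+z)e^{-z}\|u^\star\|$. This factor is always at most $\sqrt2$, and it is at most $\frac14$ for $z\ge3$. Also
$$\sum_t\|G_t\|\le\kappa,\qquad\sum_t\|G_t\|^2\le\frac{1+p^2}{(1-p^2)^3}\le\kappa^{3/2}.$$

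Assume inductively that $\|e_j\|_{L^2}\le2\|u^\star\|$ for $j<t$. Then $\|\Psi(x_j)\|_{L^2}\le3\|u^\star\|$. Split each $\eta_j$ into its conditional mean and a martingale difference. The differences are orthogonal, so the second term of (B.1) has $L^2$ norm at most
$$6(\beta\kappa+\sigma\kappa^{3/4})\|u^\star\|\le\tfrac14\|u^\star\| .$$
This closes the induction and gives $\|e_t\|_{L^2}\le\frac12\|u^\star\|$ at $t=\lceil3\sqrt\kappa\rceil$. ∎

**Lemma B.3 (sampled solver).** Let $\gamma=4\mu(1+K_m^2)$, $0<\omega\le\frac14$, and $b=\min\{m,\lceil\bar\delta^2/(\gamma\omega)^2\rceil\}$. For every $t$, there is a $(4^{-t},\,2^{-t}+2\omega)$-solver at shift $\gamma$ that uses $t(\lceil b/s\rceil+1)$ rounds.

*Proof.* At each step draw a uniform $b$-subset $S$, and let $A_S$ be its mean Hessian. Let $i$ be the anchor if $\delta_a\le\bar\delta$, and an independent uniform client otherwise. With $H_i=(A_i+\gamma I)^{-1}$, start at $u=0$ and update
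$$u^+=u+H_i\big(v-(A_S+\gamma I)u\big).$$
The error $e=u-u^\star$ obeys $e^+=H_iD_ie-H_i(A_S-A)u$.

Condition on the past. By (1), the first term has $L^2$ norm at most $\|e\|/4$. The second term has mean zero and $L^2$ norm at most $\omega\|u\|$. This is because $\mathbb E\|(A_S-A)u\|^2\le\bar\delta^2\|u\|^2/b$, and the term vanishes when $b=m$.

So the bias contracts by $\frac14$ per step. The relative $L^2$ error $a_t$ satisfies $a_{t+1}\le\frac14a_t+\omega(1+a_t)\le\frac12a_t+\omega$, with $a_0=1$. ∎

**Proof of Theorem 3.** Take $\gamma$ as in Lemma B.3, $\lambda=\mu K_1^2$, and $\kappa=(\gamma+\mu)/(\lambda+\mu)$. With $\omega=\kappa^{-3/4}/200$ and $t=\lceil\log_2(100\kappa)\rceil=O(\ell)$, that solver meets the conditions of Lemma B.2.

We claim that $\sqrt\kappa\,b=O(\sqrt\kappa+m)$. If $\lambda=\bar\delta/\sqrt m$, then
$$\sqrt\kappa\,b\le\sqrt\kappa+O(\bar\delta^2\kappa^2/\gamma^2)=\sqrt\kappa+O(\bar\delta^2/\lambda^2)=\sqrt\kappa+O(m).$$
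Otherwise $\lambda=\delta_a$ and $K_m=K_1$, so $\kappa\le5$, while $b\le m$.

We thus have a half-solver at shift $\lambda$ that costs $O(\ell(\sqrt\kappa+m/s))$ rounds. Refine it $O(\ell)$ times. Then apply Lemma B.2 from shift $\lambda$ to shift zero, with ratio $\kappa'=1+K_1^2$. Since $\kappa\kappa'=5+4K_m^2$, the resulting half-solver costs
$$O\Big(\ell^2\Big(K_m+\frac ms(1+K_1)\Big)\Big)$$
rounds. Lemma B.1 gives the stated bound. Every query and the output are linear combinations of earlier replies, so the method is ZR. ∎

## C Partial sketching

### C.1 Truncated Hessians and Gaussian samples

We first truncate large eigenvalues, so that no cost depends on $\|A_i\|$. Let $J\ge0$ be the least integer for which $\Lambda=2^J\mu$ is at least $8\bar\delta^2/\mu$. Then $J=O(\ell)$. Put
$$H_i=(A_i+\Lambda I)^{-1},\qquad B_i=\Lambda A_iH_i=\Lambda I-\Lambda^2H_i,\qquad B=\frac1m\sum_iB_i .$$
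We have $\frac\mu2I\preceq B_i\preceq\Lambda I$. Applying $B_i$ takes one contact. So does applying $(B_i+\gamma I)^{-1}$ for $\gamma>0$, since it is a linear combination of $I$ and $(A_i+\frac{\gamma\Lambda}{\gamma+\Lambda}I)^{-1}$.

**Lemma C.1 (truncation).**

1. We have $\frac1m\sum_i(B_i-B)^2\preceq\bar\delta^2I$ and $\|B_a-B\|\le\delta_a+\mu$.
2. If $v=Ax$ and $v'=\frac\Lambda m\sum_iH_iv$, then $\|B^{-1}v'-x\|\le\frac14\|x\|$.
3. With $J+1$ nonadaptive contacts to client $i$, the server can draw a *sample* $z\sim\mathcal N(0,\Sigma_i)$, where $\frac18B_i\preceq\Sigma_i\preceq8B_i$.

*Proof.* Let $H=(A+\Lambda I)^{-1}$ and $B^\circ=\Lambda I-\Lambda^2H$. The resolvent identity reads $H-H_i=H_iD_iH=HD_iH_i$. Since $\sum_iD_i=0$,
$$E:=\frac1m\sum_iH_iD_i=-H\,\frac1m\sum_iD_iH_iD_i,\qquad\Lambda\|E\|\le\frac{\bar\delta^2}\Lambda\le\frac\mu8 .$$

(1) We have $B_i-B^\circ=(\Lambda H_i)D_i(\Lambda H)$, and the outer factors are contractions. So $\frac1m\sum_i\|(B_i-B^\circ)x\|^2\le\bar\delta^2\|x\|^2$. Centering at the mean $B$ can only reduce the left side. Also $\|B_a-B^\circ\|\le\delta_a$ and $\|B-B^\circ\|=\|\Lambda^2EH\|\le\mu/8$.

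(2) We have $v'-Bx=-\Lambda Ex$ and $\|B^{-1}\|\le2/\mu$.

(3) With $\gamma_j=2^j\mu$ and independent standard Gaussian vectors $g_j$, let
$$z=\sum_{j=0}^J\sqrt{\gamma_j}\,\big(g_j-\gamma_j(A_i+\gamma_jI)^{-1}g_j\big).$$
Consider an eigenvector of $A_i$ with eigenvalue $\lambda$, and put $t=\min\{\lambda,\Lambda\}$. The corresponding eigenvalue of $B_i$ lies in $[t/2,t]$. That of $\Sigma_i$ is $\sum_j\gamma_j\lambda^2/(\lambda+\gamma_j)^2$.

This sum is at most $\sum_j\min\{\gamma_j,\lambda^2/\gamma_j\}\le4t$. The term with $\gamma_j\in(t/2,t]$ is at least $t/8$. ∎

**Lemma C.2 (concentration).** Let $z_j$ be finitely many independent centered Gaussian vectors with $\mathbb E\|z_j\|^2\le1/p$. Let either $X_j=z_jz_j^\top$ for all $j$, with $d'=d$, or $X_j=\|z_j\|^2$ for all $j$, with $d'=1$. If $\sum_j\mathbb EX_j\preceq I$, then
$$\Pr\Big(\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|\ge\frac12\Big)\le2d'e^{-p/75}.$$

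*Proof.* Minkowski's inequality gives $\mathbb E\|z_j\|^{2t}\le(2t-1)!!\,(\mathbb E\|z_j\|^2)^t$. In the matrix case, also apply Hölder's inequality to $\mathbb E\|z_j\|^{2t-2}\langle z_j,u\rangle^2$. In both cases we get $\mathbb EX_j^t\preceq2^t\,t!\,p^{1-t}\,\mathbb EX_j$.

Take $\theta=p/16$. The exponential series and $\log M\preceq M-I$ yield
$$\log\mathbb Ee^{\pm\theta X_j}\preceq(\pm\theta+p/56)\,\mathbb EX_j .$$
Tropp (2012, Theorem 3.6) states that independent symmetric random matrices $M_j$ satisfy, for $\theta>0$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_jM_j\Big)\ge t\Big)\le e^{-\theta t}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\theta M_j}\Big).$$
Apply this to the matrices $\pm X_j$ together with the constant summand $\mp\sum_j\mathbb EX_j$. Each tail is at most $d'e^{-p/32+p/56}\le d'e^{-p/75}$. ∎

### C.2 Sketching all but a few clients

**Lemma C.3 (partial sketch).** Let $1\le r\le s$. In $O(\ell^3(\ell+\log d)(m/s+d/r))$ rounds, the server can compute a set $\mathcal H$ of at most $r/2$ clients and an explicit matrix $P\succ0$. With probability at least $\frac12$,
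$$\frac\mu2I+\frac1{16}(B-B_{\mathcal H})\preceq P\preceq15B,\qquad\text{where }B_{\mathcal H}=\frac1m\sum_{i\in\mathcal H}B_i. \tag{C.1}$$

*Proof.* For weights $w_i>0$, define
$$W=\mu I+\frac1m\sum_iw_i\Sigma_i,\qquad\tau_i=\frac{w_i}m\operatorname{tr}(\Sigma_iW^{-1}).$$
Then $\sum_i\tau_i\le d$. Put $J'=J+3$, $\theta=6J'd/r$, and $p=\lceil75\log(4J'(m+d))\rceil$. We maintain the invariant
$$\tfrac12W\preceq P\preceq\tfrac32W,\qquad\tau_i\le6\theta\quad\text{for all }i. \tag{C.2}$$

Start with $w_i=2^{-J'}$, $P=\mu I$ and $\mathcal H=\emptyset$. Then $w_i\Sigma_i\preceq\mu I$, so $W\preceq2\mu I$ and $\tau_i\le d/m$. Thus (C.2) holds. Now run $J'$ stages, each with three steps.

1. *Estimate.* Draw $p$ samples from each client. Let $\hat\tau_i$ be the average of $\frac{w_i}mz^\top P^{-1}z$ over the samples of client $i$.
2. *Reweight.* If $\hat\tau_i>\theta$, add $i$ to $\mathcal H$ and keep $w_i'=w_i$. Otherwise set $w_i'=2w_i$.
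3. *Sketch.* Draw $k_i=\lceil6p\hat\tau_i\rceil$ fresh samples $z_{ij}$ from client $i$, and set
$$P'=\mu I+\sum_i\frac{w_i'}{mk_i}\sum_{j=1}^{k_i}z_{ij}z_{ij}^\top .$$

*One stage preserves the invariant.* Apply the scalar case of Lemma C.2 after rescaling. Except with probability $2me^{-p/75}$, every $\hat\tau_i$ is between $\frac12$ and $\frac32$ times its mean. Then (C.2) gives $\tau_i/3\le\hat\tau_i\le3\tau_i$. In particular $\sum_i\hat\tau_i\le3d$, so at most $3d/\theta=r/(2J')$ clients enter $\mathcal H$.

Since $W'\succeq W$, a client that keeps its weight has $\tau_i'\le\tau_i$. A client whose weight doubles has $\tau_i'\le2\tau_i\le6\hat\tau_i\le6\theta$. In both cases $\tau_i'\le6\theta$ and $\tau_i'/k_i\le1/p$.

The matrix case of Lemma C.2 therefore applies to the vectors $\sqrt{w_i'/(mk_i)}\,W'^{-1/2}z_{ij}$. It gives $\frac12W'\preceq P'\preceq\frac32W'$, except with probability $2de^{-p/75}$.

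*Output.* By the choice of $p$, all stages succeed with probability at least $\frac12$. In that case $|\mathcal H|\le r/2$, all final weights are at most one, and the weights outside $\mathcal H$ equal one. Hence
$$\mu I+\tfrac18(B-B_{\mathcal H})\preceq W\preceq\mu I+8B\preceq10B .$$
Together with (C.2), this gives (C.1).

*Cost.* Suppose that $n_0$ nonadaptive contacts are needed, with at most $n_1$ per client. They fit in $\max\{n_1,\lceil n_0/s\rceil\}$ rounds: list them client by client and deal them to the rounds cyclically.

Step 1 takes $p(J+1)$ passes. In step 3, $\sum_ik_i\le m+18pd$ and $k_i\le1+108p\theta$. Since $r\le s$, a stage costs $O(J'p(m/s+J'd/r))$ rounds. There are $J'=O(\ell)$ stages, and $p=O(\ell+\log d)$.

If a run would exceed these budgets or the bound on $|\mathcal H|$, stop and return $P=\mu I$ and $\mathcal H=\emptyset$. ∎

### C.3 Proof of Theorem 4

Use Lemma C.3 as the set-up in Lemma B.1, and assume that (C.1) holds. It remains to build a half-solver at shift zero.

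Let $\tilde B=P+B_{\mathcal H}$. Then $\frac1{16}B\preceq\tilde B\preceq16B$. A product with $\tilde B$ takes one round, because $|\mathcal H|\le s$.

*Two preconditioners for $\tilde B$.* Lemma C.1(1), the Cauchy–Schwarz inequality, and $|\mathcal H|\le r/2\le m/2$ give $B_{\mathcal H}\preceq\frac12B+\bar\delta\sqrt{r/m}\,I$. By (C.1),
$$B_{\mathcal H}\preceq(B-B_{\mathcal H})+2\bar\delta\sqrt{r/m}\,I\preceq\Big(16+\frac{4\bar\delta\sqrt{r/m}}\mu\Big)P .$$
So $P\preceq\tilde B\preceq(17+4\bar\delta\sqrt{r/m}/\mu)P$, and the server can invert $P$ by itself.

Alternatively, $P_a=B_a+(\delta_a+\mu)I$ satisfies $B\preceq P_a\preceq(5+4\delta_a/\mu)B$, and its inverse costs one contact. Relative to the better of $P$ and $P_a$, the matrix $\tilde B$ has condition number $O(1+K_r^2)$, with known spectral bounds.

*Solving with $\tilde B$.* Run preconditioned Chebyshev iteration (Golub and Varga, 1961) until its residual polynomial is at most $\frac12$ in absolute value on that spectral interval. This takes $O(1+K_r)$ rounds. It applies a fixed symmetric matrix $Q$ with $\frac12\tilde B^{-1}\preceq Q\preceq\frac32\tilde B^{-1}$.

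If $r=1$, then $\mathcal H$ is empty, and we take $Q=P^{-1}$ at no cost. In either case $\frac1{32}B^{-1}\preceq Q\preceq24B^{-1}$.

*Solving with $A$.* Given $v=Ax$, form $v'$ as in Lemma C.1(2) using one pass. From $u=0$, iterate
$$u^+=u+\tfrac1{24}Q(v'-Bu).$$
Each step takes one pass and one application of $Q$. It contracts the $B$-norm of $u-B^{-1}v'$ by the factor $1-\frac1{768}$.

The condition number of $B$ is at most $2^{J+1}$. After $O(\ell)$ steps we therefore have
$$\|u-B^{-1}v'\|\le\tfrac15\|B^{-1}v'\|\le\tfrac14\|x\| .$$
Lemma C.1(2) now gives $\|u-x\|\le\frac12\|x\|$.

This half-solver costs $O(\ell(m/s+K_r))$ rounds, or $O(\ell m/s)$ when $r=1$. Lemma B.1 completes the proof. ∎
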